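\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}

\title{\textbf{Diameter and Geodesics of Gaussian\\ Latent Position Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian Latent Position Model, latent positions are normal with variance $\gamma$, and the connection function is a Gaussian kernel with variance $\varphi$. As the network grows it acquires more remote nodes, but also longer edges. We show that the two effects cancel. For fixed parameters, outside a sequence of critical ratios, the diameter converges to an integer that depends only on $\varphi/\gamma$. For $\varphi/\gamma\le1$, and down to and beyond the connectivity threshold, which we locate, the diameter equals
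\[
\pi\sqrt{\gamma/\varphi}-\tfrac12\log(\gamma/\varphi)+O(1),
\]
whatever the number of nodes, the latent dimension and the sparsity parameter. The constant $\pi$ comes from a limiting geometry: rescaled graph distances converge to the least travel times of a particle falling through a homogeneous planet, and shortest paths converge to hypocycloids. We also obtain the limiting distribution of the distance between two random nodes.
\end{abstract}

\section{Introduction}
Path lengths determine how quickly information or disease can cross a network, and they are among the first statistics used to assess a network model. Latent Position Models (LPMs), introduced by \citet{hoff}, place the nodes in a Euclidean space and make edges more likely between nearby nodes. It is natural to expect their graph distances to be a coarse version of the latent Euclidean distances.

\citet{rfr} proposed the Gaussian LPM, in which both the latent density and the connection function are Gaussian. They computed its degree moments and clustering coefficient exactly, and found a recursion for the probability of a path with a given number of steps. Treating paths as independent, as in \citet{fronczak}, they approximated the distribution of geodesic distances. Their numerical study indicated that sparse Gaussian LPMs are not small worlds, and that peripheral nodes are much harder to reach than central ones.

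In this paper we ask how far apart two nodes of a Gaussian LPM can be, and which route joins them. Two unbounded quantities compete. The most remote of $n$ nodes lies at a distance of order $\sqrt{\log n}$ from the centre, while a central node has edges of length of order $\sqrt{\log n}$. The balance between them comes from the model having Gaussian tails in both places.

Rigorous results on distances in geometric graphs mostly concern bounded latent spaces and edges of bounded length. \citet{ellis} and \citet{diaz} compared graph and Euclidean distances in random geometric graphs, and \citet{arias} treated compactly supported connection functions. Recently \citet{dubin} proved that the giant component of a random geometric graph on a compact manifold converges to that manifold throughout the supercritical regime. In these settings the rescaled graph metric recovers the latent metric. Limiting diameters that are bounded are known for certain long-range percolation models \citep{bkps} and for Kronecker graphs \citep{mahdian}.

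For soft connection functions, \citet{kartun} counted paths with a given number of hops, and \citet{qiu} studied the location of shortest paths. The closest work on the Gaussian LPM itself is that of \citet{loomba}, who derived path length distributions when all connection probabilities are $O(1/n)$. In that regime the network is locally a tree. We keep the maximal connection probability fixed, which is the regime where the clustering coefficient stays positive. To our knowledge, neither the diameter nor the limiting metric has been determined there.

We determine the diameter exactly for fixed parameters, and up to an additive constant over a range that includes the connectivity threshold. We then show that the limiting metric is not Euclidean. It is the travel time metric of the terrestrial brachistochrone, or gravity train \citep{cooper,venezian}. The time needed to fall through a homogeneous planet does not depend on its radius, and for the same reason the diameter of the network does not depend on its size.

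The proofs use the principle that a structure appears in a random graph only if all its substructures are expected to appear \citep{spencer,jlr}. A similar constraint separates expected from almost sure growth in inhomogeneous branching Brownian motion \citep{bbhhr}.

Section \ref{sec:model} introduces the model and a rescaling of the latent space. Section \ref{sec:results} states the main results, and Section \ref{sec:realised} applies them to typical distances, to the periphery and to the independent paths approximation. Section \ref{sec:conclusions} lists what remains open. The proofs are collected in the Appendix.

\section{Gaussian Latent Position Models}\label{sec:model}
\subsection{Notation and model assumptions}
We consider undirected graphs on the nodes $1,\dots,n$, and all limits are taken as $n\to\infty$. An event holds \emph{with high probability} (whp) if its probability tends to one. We write $\dist(i,j)$ for the number of edges in a shortest path from $i$ to $j$, and $\diam$ for the largest finite value of $\dist$.

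\paragraph{A1.} The latent positions $z_1,\dots,z_n\in\R^d$ are independent with law $N(0,\gamma I_d)$. Given the positions, edges are independent, and $i$ and $j$ are joined with probability
\begin{equation}
\tau\exp\left\{-\frac{|z_i-z_j|^2}{2\varphi}\right\}.
\end{equation}
The dimension $d\ge1$ and the sparsity parameter $\tau\in(0,1]$ are fixed, whereas $\gamma$ and $\varphi$ may depend on $n$.

\medskip
The law of the graph depends on $\gamma$ and $\varphi$ only through $\eps=\sqrt{\varphi/\gamma}$. The average degree is \citep[Corollary 1]{rfr}
\begin{equation}\label{kbar}
\bar k=(n-1)\,\tau\left(\frac{\eps^2}{2+\eps^2}\right)^{d/2}.
\end{equation}

\paragraph{A2.} The ratio $\eps$ is bounded and $\bar k\to\infty$.

\medskip
Both assumptions are in force throughout. We put
\begin{equation}
L=\log\bar k,\qquad x_i=\frac{z_i}{\sqrt{2\gamma L}},\qquad h=\frac{\eps}{\sqrt L},\qquad \Lambda=\log\frac1h,
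\end{equation}
and from now on the \emph{position} of node $i$ means $x_i$. In these coordinates the intensity of nodes and the connection function are
\begin{equation}\label{nu}
\nu(x)=n\left(\frac L\pi\right)^{d/2}e^{-L|x|^2}\asymp h^{-d}e^{L(1-|x|^2)},\qquad r(x,y)=\tau e^{-L|x-y|^2/\eps^2},
\end{equation}
where $\asymp$ denotes equality up to factors bounded away from $0$ and $\infty$. A node at $x$ has expected degree
\begin{equation}\label{K}
K(x)=\left(\frac{2+\eps^2}{1+\eps^2}\right)^{d/2}\exp\left\{L\left(1-\frac{|x|^2}{1+\eps^2}\right)\right\}.
\end{equation}
We call $i$ a \emph{core node} if $K(x_i)\ge\Lambda^3$. For large $n$ we have $\Lambda\le\log n$, so the core includes every node whose expected degree is at least $(\log n)^3$.

\subsection{Motivation for the rescaling}
By \eqref{nu}, roughly $\bar k^{\,1-|x|^2}$ nodes lie within distance $h$ of $x$, so the well connected part of the network fills the unit ball. An edge of length $\ell$ has probability roughly $\bar k^{-\ell^2/\eps^2}$. A node at $x$ should therefore have neighbours up to distance $\eps\sqrt{1-|x|^2}$. The average degree has disappeared from this expression.

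To turn this heuristic into an exact criterion, we define the \emph{energy} of a sequence of points by
\begin{equation}
E(y_0,\dots,y_m)=\sum_{k=0}^m|y_k|^2+\frac1{\eps^2}\sum_{k=1}^m|y_k-y_{k-1}|^2 .
\end{equation}

\begin{definition}[Crossing]
A sequence is \emph{admissible} if every block of consecutive terms has energy at most its number of terms:
\begin{equation}\label{admissible}
E(y_a,\dots,y_b)\le b-a+1\qquad\text{for all }0\le a\le b\le m .
\end{equation}
A \emph{crossing} with $m$ steps is an admissible real sequence $t_0,\dots,t_m$ with $t_0=1$ and $t_m=-1$. The least number of steps in a crossing is denoted by $D(\eps)$.
\end{definition}

For each $m$, the existence of a crossing is a convex feasibility problem. Its continuous counterpart is the following.

\begin{definition}[Travel time]
An absolutely continuous curve $X$ in $\R^d$ is \emph{feasible} if $|X'|^2+|X|^2\le1$ almost everywhere. For $u,v$ in the closed unit ball, $T(u,v)$ is the least duration of a feasible curve from $u$ to $v$, and a curve attaining it is \emph{optimal}. We extend $T$ to $\R^d$ by projecting its arguments onto the ball.
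\end{definition}

Thus $T$ is the distance associated with the line element $|dx|/\sqrt{1-|x|^2}$. In suitable units, $\sqrt{1-|x|^2}$ is the speed of a particle released on the surface of a homogeneous planet and sliding through a frictionless tunnel. The optimal tunnels are known to be arcs of hypocycloids, including diameters as a degenerate case. Two surface points at angle $\alpha\le\pi$ are at distance $\sqrt{\alpha(2\pi-\alpha)}$ \citep{venezian}. Our proofs do not rely on these explicit solutions.

\section{Theoretical results}\label{sec:results}
\subsection{Diameter}
We begin with the deterministic problem.

\begin{proposition}\label{prop:D}
The function $D$ is finite, nonincreasing and at least $2$. Uniformly in $0<\eps\le1$,
\begin{equation}
D(\eps)=\frac\pi\eps-\log\frac1\eps+O(1).
\end{equation}
\end{proposition}
The proof is in Appendix \ref{app:D}. In particular, the discontinuities of $D$ form a sequence decreasing to zero. Away from them, $D$ is the exact diameter of a large network.

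\begin{theorem}\label{thm:fixed}
Let $\eps=\sqrt{\varphi/\gamma}$ be fixed and suppose that $D$ is continuous at $\eps$. Then whp the graph is connected and $\diam=D(\eps)$.
\end{theorem}
Appendix \ref{app:fixed} contains the proof. Neither $d$ nor $\tau$ has any effect on the limit.

\begin{remark}
By convexity, a crossing may be replaced by its symmetrisation $(t_k-t_{m-k})/2$. Solving \eqref{admissible} for the sequences $(1,0,-1)$, $(1,t,-t,-1)$ and $(1,t,0,-t,-1)$ gives the first three plateaux:
\[
\diam=\begin{cases}2,&\varphi/\gamma>2,\\ 3,&\sqrt3-1<\varphi/\gamma<2,\\ 4,&r_4<\varphi/\gamma<\sqrt3-1,\end{cases}
\]
where $r_4=0.388\ldots$ is the real root of $r^3+5r=2$.
\end{remark}

Our main result allows the ratio to tend to zero, so that the diameter diverges. The error nevertheless stays bounded.

\begin{theorem}\label{thm:diam}
Let $c_0>0$ and suppose that $c_0\log\log n/\log n\le\varphi/\gamma\le1$. There is a constant $C=C(c_0,d,\tau)$ such that whp
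\begin{equation}
\left|\diam-\pi\sqrt{\frac\gamma\varphi}+\frac12\log\frac\gamma\varphi\right|\le C .
\end{equation}
\end{theorem}
The proof is in Appendix \ref{app:diam}.

\subsection{Connectivity}
The range covered by Theorem \ref{thm:diam} is best understood by comparison with the connectivity threshold.

\begin{proposition}\label{prop:conn}
Let $\varphi/\gamma=c_0\log\log n/\log n$ with $c_0>0$. If $c_0>d-1$, then whp the graph is connected. If $c_0<d-1$, then whp it has an isolated node.
\end{proposition}
The proof is in Appendix \ref{app:conn}. The graph can be coupled so as to increase with $\varphi/\gamma$. Hence, for $d\ge2$, Theorems \ref{thm:fixed} and \ref{thm:diam} describe the diameter in the whole connected phase, and in part of the disconnected phase.

\begin{remark}
Isolated nodes also govern the connectivity of soft geometric graphs on a bounded region \citep{penrose16}. The factor $(d-1)\log\log n$ appears in the connectivity threshold of hard geometric graphs on normal samples as well \citep{penrose98}.
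\end{remark}

\subsection{Geodesics}
The next result describes distances between given nodes, and the paths that realise them. It applies to much sparser networks. We view a path as a curve by interpolating its positions linearly and spending time $\eps$ on each edge. All curves are held constant after they end.

\begin{theorem}\label{thm:metric}
Suppose that $\eps\to0$.
\begin{enumerate}
\item[(a)] Let $d\ge2$, and condition on $x_1=u$ and $x_2=v$, for fixed $u,v$ in the open unit ball. Then $\eps\dist(1,2)\to T(u,v)$ in probability.
\item[(b)] Let $d\ge1$ and $\log\bar k/\log\log n\to\infty$. Then, in probability,
\begin{equation}
\max_{i,j\ \mathrm{core}}\big|\eps\dist(i,j)-T(x_i,x_j)\big|\to0 .
\end{equation}
\item[(c)] In either setting, for each $\eta>0$, whp every shortest path between the nodes concerned is at all times within $\eta$ of some optimal curve.
\end{enumerate}
\end{theorem}
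The proof is in Appendix \ref{app:metric}. Part (a) holds however slowly the average degree diverges. By part (c), shortest paths between peripheral nodes bend towards the centre, where longer edges are available.

\section{Properties of realised networks}\label{sec:realised}
\subsection{Typical path lengths}
A randomly chosen node has a position of order $L^{-1/2}$, and on this scale the limiting metric is flat.

\begin{proposition}\label{prop:typical}
Let $d\ge2$ and $\eps^2\log\bar k\to0$. Then
\begin{equation}
\dist(1,2)=(1+o_P(1))\,\frac{|z_1-z_2|}{\sqrt{2\varphi\log\bar k}} .
\end{equation}
In particular, $\eps\sqrt{\log\bar k}\,\dist(1,2)$ converges in law to the chi distribution with $d$ degrees of freedom.
\end{proposition}
The proof is in Appendix \ref{app:typical}. By \eqref{kbar}, a typical distance is asymptotically a chi variable multiplied by $(\tau n/\bar k)^{1/d}/\sqrt{2\log\bar k}$. When $\bar k$ grows slowly this is polynomial in $n$. This proves, for diverging degrees, the failure of small-world behaviour observed numerically by \citet{rfr}.

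\subsection{Centre and periphery}
\begin{corollary}
In the setting of Theorem \ref{thm:metric}(b), the core, with the metric $\eps\dist$, converges in probability to the unit ball with the metric $T$, in the Gromov--Hausdorff sense. Uniformly over core nodes $i$,
\begin{equation}
\eps\max_{j\ \mathrm{core}}\dist(i,j)=\frac\pi2+\arcsin\min(|x_i|,1)+o_P(1).
\end{equation}
\end{corollary}
Indeed, by \eqref{nu}, whp every fixed open subset of the ball contains a core node. It remains to use the continuity of $T$ and the identity $\max_vT(u,v)=\pi/2+\arcsin|u|$, both shown in Appendix \ref{app:metric}.

The largest distance in the core is therefore $(\pi+o_P(1))/\eps$, even far below the connectivity threshold. Under the assumptions of Proposition \ref{prop:typical} as well, it exceeds the typical distance by a factor of order $\sqrt{\log\bar k}$.

\subsection{The independent paths approximation}
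If paths are treated as independent, two nodes are declared connected in $m$ steps once the expected number of such paths is large. For peripheral nodes this gives the wrong leading constant.

Fix $\eps$ and place two nodes at opposite points of the unit sphere. The expected number of $m$-step paths between them is $n^{m+1-E_m+o(1)}$, where $E_m$ is the least energy of a sequence with these endpoints. Equally spaced points give
\[
E_m\le 2+\frac m3+\frac4{m\eps^2},
\]
so the expectation grows polynomially as soon as $m\ge\sqrt6/\eps+2$. Yet, by Lemma \ref{lem:energy} below, whp there is no path with fewer than $D(\eps)\sim\pi/\eps$ steps. The expectation is carried by rare networks in which the endpoints have very long edges. It tests \eqref{admissible} for the whole path only, whereas existence requires it for every block.

\section{Conclusions}\label{sec:conclusions}
We have shown that the diameter of a Gaussian LPM is governed by the single ratio $\varphi/\gamma$, and that its graph metric converges to a curved geometry, although the latent space is flat.

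Some questions are not settled here. We do not treat bounded average degrees. Proposition \ref{prop:typical} concerns the distribution of distances, and gives no upper bound on their mean. Finally, when $\varphi/\gamma$ is of smaller order than $\log\log n/\log n$, we do not bound the diameter outside the core. We expect $\eps\diam\to\pi$ whenever $d\ge2$, $\eps\to0$ and $\bar k\to\infty$. A proof seems to need estimates for near-critical percolation in the shell where the expected degree is of order one.

\appendix
\section{Appendix: proofs}
The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$. We write $B(y,w)$ for the closed ball with centre $y$ and radius $w$, and $\ee$ for a unit vector. By \textbf{A2}, both $L$ and $\Lambda$ diverge.

\subsection{Two lemmas on the random graph}
The first lemma is the source of all our lower bounds. Put
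\[
R^2=\frac{L+d\log L}{L-1},\qquad \kappa=\frac{d\max\{\log(1/\eps),0\}}{L-1}.
\]

\begin{lemma}\label{lem:energy}
Whp, for every $m\ge0$, the positions $y_0,\dots,y_m$ along every $m$-step path satisfy
\begin{equation}\label{energybound}
E(y_0,\dots,y_m)\le R^2(m+1)+\kappa .
\end{equation}
\end{lemma}
Since a block of a path is a path, the bound holds for all blocks simultaneously.

\begin{proof}
Let $b$ be the right-hand side of \eqref{energybound}. By \eqref{nu}, the expected number of $m$-step paths that violate it is at most
\[
(Ce^Lh^{-d})^{m+1}\int_{E>b}e^{-LE}\le(Ce^Lh^{-d})^{m+1}e^{-(L-1)b}\int e^{-E}.
\]
Dropping the terms $|y_k|^2$ with $k\ge1$ gives $\int e^{-E}\le\pi^{d/2}(\pi\eps^2)^{md/2}$. The expectation is therefore at most
\[
\eps^{-d}e^{-(L-1)\kappa}\left(CL^{d/2}e^{L-(L-1)R^2}\right)^{m+1}\le\left(CL^{-d/2}\right)^{m+1}.
\]
The sum over $m\ge0$ tends to zero.
\end{proof}

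For the upper bounds, put $x^*=x/(1+\eps^2)$ and $\sigma=h/\sqrt{2(1+\eps^2)}$. Completing the square gives, for $y=x^*+\sigma\xi$,
\begin{equation}\label{square}
K(x)\,e^{-|\xi|^2/2}\asymp\exp\left\{L\left(1-|y|^2-\frac{|x-y|^2}{\eps^2}\right)\right\}.
\end{equation}
Given $x_i=x$, each other node is independently a neighbour of $i$ with probability $K(x)/(n-1)$. If it is a neighbour, its position is $x^*+\sigma\xi$ with $\xi$ standard normal. By \eqref{K}, the core consists of the nodes in a ball about the origin of radius at most $\sqrt{1+\eps^2}$.

\begin{lemma}\label{lem:neigh}
Whp the following statements hold.
\begin{enumerate}
\item[(i)] Let $i$ be a core node, $K=K(x_i)$, $w\in\{1,L^{-1/2}\}$ and $\xi\in\R^d$. If
\begin{equation}\label{enough}
w^dKe^{-(|\xi|+w)^2/2}\ge(\Lambda+\log K)^2,
\end{equation}
then $i$ has a neighbour in $B(x_i^*+\sigma\xi,\sigma w)$.
\item[(ii)] Any two nodes at latent distance $|x_i-x_j|\le2h$, both lying in the region $\{x:e^{L(1-|x|^2)}\ge\Lambda^2\}$, have a common neighbour.
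\end{enumerate}
\end{lemma}

\begin{proof}
(i) The ball $B(\xi,w)$ contains a cube $Q$ of the grid of side $w/\sqrt d$. Condition \eqref{enough} forces $|\xi|\le C\sqrt L$, so at most $CL^d\le Ch^{-2d}$ cubes can arise. Given $x_i$, the number of neighbours in $x_i^*+\sigma Q$ is binomial with mean at least $c(\Lambda+\log K)^2$. The core is bounded and $\nu(x)\le Ch^{-d}K(x)$. Hence the expected number of pairs $(i,Q)$ for which no such neighbour exists is at most
\[
C\sup_{K\ge1}\exp\{3d\Lambda+\log K-c(\Lambda+\log K)^2\}\to0 .
\]

(ii) Order the pair so that $|x_i|\le|x_j|$, and put $M=e^{L(1-|x_i|^2)}$. The average of $L|y|^2$ over $B(x_i,h)$ is at most $L|x_i|^2+\eps^2$. By Jensen's inequality, this ball contains on average at least $cM$ of the other nodes. Each is joined to both $i$ and $j$ with probability at least $\tau^2e^{-10}$, so the pair fails with probability at most $e^{-cM}$. Given $x_i$, the expected number of choices for $j$ is at most $CM$. The expected number of failing pairs is thus at most $Ch^{-d}\sup_{M\ge\Lambda^2}M^2e^{-cM}$, which tends to zero.
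\end{proof}

\subsection{Proof of Proposition \ref{prop:D}}\label{app:D}
Monotonicity is clear, and the sequence $(1,-1)$ is never admissible. Let $\eps\le1$. For $t\in[0,1]$, the smaller root $y$ of $(t-y)^2=\eps^2(1-y^2)$ is
\[
G(t)=\frac{t-\eps\sqrt{1+\eps^2-t^2}}{1+\eps^2}.
\]
The map $G$ is increasing, and $G(t)\ge0$ exactly when $t\ge\eps$. Define the greedy sequence by $g_0=1$ and $g_j=G(g_{j-1})$, and let $J\ge1$ be the last index with $g_J\ge0$. Then $g_J<\eps$. For $1\le j\le J$, the steps
\[
a_j=g_{j-1}-g_j=\eps\sqrt{1-g_j^2}
\]
are positive and increasing, which also shows that $J$ is finite. We first prove that
\begin{equation}\label{DJ}
2J\le D(\eps)\le2J+3 .
\end{equation}

For a real sequence, \eqref{admissible} says that in every block the sum of the squared steps is at most the sum of the terms $\eps^2(1-t_k^2)$. Consider the sequence $g_0,\dots,g_J,0,0,-g_J,\dots,-g_0$. Each squared step is at most $\eps^2(1-t^2)$, where $t$ is its endpoint nearer to the middle. No term is used for two nonzero steps. So this is a crossing, and the upper bound follows.

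Now let $t_0,\dots,t_m$ be any crossing, and put $f_k=t_k-g_k$. The function $\eps^2(1-t_k^2)-(t_{k-1}-t_k)^2$ is concave and vanishes on the greedy sequence. It is therefore at most $2a_k(f_k-f_{k-1})-2\eps^2g_kf_k$. Summing over the block $t_0,\dots,t_j$, with $j\le\min(J,m)$, and using $f_0=0$, we obtain
\[
(a_j-\eps^2g_j)f_j\ge\sum_{k=1}^{j-1}(a_{k+1}-a_k+\eps^2g_k)f_k .
\]
The coefficients on the right are nonnegative, and $a_j-\eps^2g_j\ge a_1-\eps^2g_1=\eps^2>0$. By induction, $t_j\ge g_j$. Hence $m>J$, and $t_j>0$ for $j<J$. The same argument from the other end gives $t_{m-J}\le0$. Thus $m-J\ge J$, which proves \eqref{DJ}.

It remains to estimate $J$. Write $g_j=\cos\theta_j$ with $\theta_j\in[0,\pi/2]$, and put $\omega_j=\theta_j-\theta_{j-1}$. The recursion reads
\[
2\sin(\theta_j-\omega_j/2)\sin(\omega_j/2)=\eps\sin\theta_j .
\]
Since $\frac12\sin\theta_j\le\sin(\theta_j-\omega_j/2)\le\sin\theta_j$, we have $\eps\le\omega_j\le\pi\eps$. So $\theta_j\ge j\eps$ and $J\le\pi/(2\eps)$. The recursion can also be written as
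\begin{equation}\label{angle}
\sin\omega_j=\eps+(1-\cos\omega_j)\cot\theta_j .
\end{equation}
As $\cot\theta_j\le1/(j\eps)$, this gives $\omega_j=\eps(1+O(1/j))$. It follows that $\theta_j=j\eps+O(\eps\log2j)$ and
\[
\cot\theta_j=\frac1{j\eps}+O\left(1+\frac{\log2j}{\eps j^2}\right).
\]
Substituting into \eqref{angle} yields
\[
\omega_j=\eps\left\{1+\frac1{2j}+O\left(\eps+\frac{\log2j}{j^2}\right)\right\},
\]
so that $\theta_J=\eps(J+\frac12\log J+O(1))$. On the other hand $\theta_J=\pi/2+O(\eps)$, because $0\le g_J<\eps$. Hence $J\asymp1/\eps$ and $2J=\pi/\eps-\log(1/\eps)+O(1)$. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
Let $m=D(\eps)$. Here $L=\log n+O(1)$, $R\to1$ and $\kappa\to0$.

\paragraph{Lower bound.} By \eqref{nu}, for some $\eta_n\to0$, whp there are nodes within $\eta_n$ of $\ee$ and of $-\ee$. Suppose that, for infinitely many $n$, there is an outcome on which the conclusion of Lemma \ref{lem:energy} holds and two such nodes are joined by a path with fewer than $m$ steps. Project the positions on $\ee$, which does not increase energies, and pass to a convergent subsequence. The limit is a crossing with fewer than $m$ steps, which is impossible.

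\paragraph{Upper bound.} Choose $\eps'<\eps$ with $D(\eps')=m$, and let $t_0,\dots,t_m$ be a crossing for $\eps'$. By the minimality of $m$, we have $|t_k|<1$ for $0<k<m$. As $m\ge2$, every block with $a<b$ contains such an index. So there is $\delta>0$ such that, for all $a<b$,
\begin{equation}\label{surplus}
\sum_{k=a}^b(1-t_k^2)-\frac1{\eps^2}\sum_{k=a+1}^b(t_k-t_{k-1})^2\ge\left(1-\frac{\eps'^2}{\eps^2}\right)\sum_{k=a}^b(1-t_k^2)\ge2\delta .
\end{equation}
For a small fixed $\eta>0$, put $N_0=N_m=1$ and
\[
N_k=\left\lceil e^{L(1-(|t_k|+\eta)^2)}\right\rceil\quad(0<k<m),\qquad p_k=\tau e^{-L(|t_k-t_{k-1}|+2\eta)^2/\eps^2}.
\]
By \eqref{surplus}, we may choose $\eta$ so that $|t_k|+\eta<1$ for $0<k<m$ and
\begin{equation}\label{Phi}
\prod_{k=a}^bN_k\prod_{k=a+1}^bp_k\ge e^{\delta L}\qquad\text{for all }a<b .
\end{equation}

Whp all nodes lie in $B(0,1+\eta)$, by Lemma \ref{lem:energy} with $m=0$. Also, whp, for $0<k<m$ every ball $B(y,\eta)$ with $|y|\le|t_k|$ contains at least $(m+2)N_k$ nodes. Indeed, such a ball contains one of finitely many cubes of the grid of side $\eta/\sqrt d$, and by \eqref{nu} the binomial count in this cube has mean at least $cL^{d/2}N_k$. Condition on positions with these two properties.

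Take nodes $i\ne j$, and let $u,v$ be the projections of $x_i,x_j$ onto the unit ball. Put $y_k=t_ku$ if $t_k\ge0$, and $y_k=|t_k|v$ otherwise. Then $|y_k|\le|t_k|$ and $|y_k-y_{k-1}|\le|t_k-t_{k-1}|$. Let $V_0=\{i\}$ and $V_m=\{j\}$. For $0<k<m$, choose sets $V_k$ of $N_k$ nodes in $B(y_k,\eta)$. Choosing them in order of increasing size, we can make $V_0,\dots,V_m$ disjoint. Each edge between $V_{k-1}$ and $V_k$ has probability at least $p_k$. By deleting edges at random, we may assume that it has probability exactly $p_k$.

Let $\mu=\prod N_k\prod p_k$ be the expected number of paths through $V_0,\dots,V_m$. Janson's inequality \citep[Theorem 2.18]{jlr} states that no such path is present with probability at most $\exp(-\mu^2/\bar\Delta)$. Here $\bar\Delta$ is the sum, over ordered pairs of potential paths that share an edge, equal pairs included, of the probability that both are present.

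The pairs that agree on exactly the index set $S$ contribute at most $\mu^2/\Phi_S$, where
\[
\Phi_S=\prod_{k\in S}N_k\prod_{k:\,k-1,k\in S}p_k .
\]
This product factorises over the maximal intervals of $S$. Each factor is at least $1$. If an edge is shared, one factor is at least $e^{\delta L}$ by \eqref{Phi}. So $\dist(i,j)>m$ with probability at most $\exp(-2^{-m}e^{\delta L})=o(n^{-2})$, and a union bound over $i,j$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:diam}}\label{app:diam}
By Proposition \ref{prop:D}, it suffices to show that $\diam=D(\eps)+O(1)$ whp. Put $s=\eps^2L$. Under the assumptions, $L\sim\log n$ and $s\ge\frac12c_0\log L$. Consequently
\[
\tfrac12\log L\le\Lambda\le\log L,\qquad \frac{\log L}L=O(\eps^2),\qquad \sigma\le\frac{\eps^2}{\sqrt s}=o(\eps^2).
\]
Let $\rho^2=1-(d+3)\log L/L$. All nodes in $B(0,\rho)$ are core nodes. We work on the events of Lemmas \ref{lem:energy} and \ref{lem:neigh}.

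\paragraph{From the core to $B(0,\rho)$.} Apply Lemma \ref{lem:neigh}(i) with $\xi=0$ and $w=1$. A core node at $x$, with $|x|>\rho$, has a neighbour whose norm is at most
\[
\frac{|x|}{1+\eps^2}+\sigma\le|x|-\frac{\eps^2}5 .
\]
This neighbour is again in the core. The radius of the core is at most $\rho+O(\eps^2)$, so $B(0,\rho)$ is reached in $O(1)$ steps.

\paragraph{From $B(0,\rho)$ to the centre.} Take a node at $x\in B(0,\rho)$. Let $y$ be the point of the segment from $0$ to $x$ with norm $\rho\max\{G(|x|/\rho),0\}$. Then $|x-y|^2\le\eps^2(\rho^2-|y|^2)$. Writing $y=x^*+\sigma\xi$, we obtain from \eqref{square} that $K(x)e^{-|\xi|^2/2}\ge cL^{d+3}$. In particular $|\xi|=O(\sqrt L)$.

Let $w=L^{-1/2}$, and move $y$ towards the origin by $\min(\sigma w,|y|)$. This changes $\xi$ by at most $w$. At the new point, the left-hand side of \eqref{enough} is at least $cL^{d/2+3}$, while the right-hand side is $O(L^2)$. So the node has a neighbour of norm at most $\max(|y|,\sigma)$.

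Since $G$ is increasing, after $j\le J$ such steps we have either visited $B(0,\sigma)$ or arrived in $B(0,\rho g_j)$. Thus $B(0,\sigma)$ is reached within $J+1$ steps. By Lemma \ref{lem:neigh}(ii), any two nodes in that ball have a common neighbour. Together with \eqref{DJ}, this gives
\begin{equation}\label{corebound}
\dist(i,j)\le D(\eps)+O(1)\qquad\text{for all core nodes }i,j .
\end{equation}

\paragraph{Outside the core.} If $K(x)<\Lambda^3$, then \eqref{K} gives
\[
L(1-|x|^2)\le-s+6\log\Lambda\le-s/2 .
\]
On this region $\nu\le Ch^{-d}e^{-s/2}$, and its total intensity is at most $\int_{|x|\ge1}\nu\le Ch^{-d}\le CL^d$. Moreover $\int r(x,y)\,dy\le Ch^d$. Hence the expected number of $m$-step paths with no core node is at most
\[
CL^d\,(Ce^{-s/2})^m\le CL^d\,(CL^{-c_0/4})^m .
\]
This tends to zero for a fixed $m>4d/c_0$. So whp a shortest path either has fewer than $m$ steps, or has a core node within $m$ steps of each end. By \eqref{corebound}, $\diam\le D(\eps)+O(1)$.

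\paragraph{Lower bound.} The balls $B(\pm(\rho-1/L)\ee,1/L)$ each contain on average at least $cL^3$ nodes, so whp both are occupied. By \eqref{corebound}, a node in one is connected to a node in the other. Take a shortest path between them, with $m$ steps. Project its positions on $\ee$, and divide them by $\sqrt{R^2+\kappa}=1+O(\eps^2)$. By Lemma \ref{lem:energy}, the resulting sequence $t_0,\dots,t_m$ is admissible. It satisfies $t_0\ge0\ge t_m$, $t_0\ge1-A\eps^2$ and $t_m\le-1+A\eps^2$, for a constant integer $A$.

Go from $1$ to $t_0$ in $A$ equal steps of size $\eta\le\eps^2$. Each point $t$ reached satisfies $0\le t\le1-\eta$, so $\eta^2\le\eps^2(1-t^2)$. This auxiliary sequence is therefore admissible. Two admissible sequences joined by a step of length zero form an admissible sequence. Extending both ends in this way produces a crossing with $m+2A+2$ steps. Hence $\diam\ge D(\eps)-2A-2$. \qed

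\subsection{Proof of Proposition \ref{prop:conn}}\label{app:conn}
By \eqref{kbar}, $L=\log n-(d/2+o(1))\log\log n$, and so $\eps^2L=(c_0+o(1))\log\log n$. The variables $L|x_i|^2$ are independent with law Gamma$(d/2,1)$. Their maximum is $\log n+(d/2-1)\log\log n+O_P(1)$. Substituting in \eqref{K} gives
\[
\min_i\log K(x_i)=(c_0-d+1+o_P(1))\log\log n .
\]
If $c_0>d-1$, then whp all nodes are in the core, since $\Lambda\le\log L$. The graph is then connected by \eqref{corebound}.

If $c_0<d-1$, condition on the label and the position $x$ of the farthest node. The other positions are independent and conditioned to lie in $B(0,|x|)$, which whp has probability at least $1/2$. The farthest node then has expected degree at most $2K(x)$, and this tends to zero in probability. \qed

\subsection{Proof of Theorem \ref{thm:metric}}\label{app:metric}
\subsubsection{Properties of the travel time}
Feasible curves are $1$-Lipschitz. Feasibility is preserved under uniform limits, because $\int|X'|^2$ is lower semicontinuous on each interval. So optimal curves exist.

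If $X$ is feasible, then $\arcsin(X\cdot\ee)$ is $1$-Lipschitz, and the curve $t\mapsto\ee\sin t$ is feasible. Hence $T(a\ee,b\ee)=|\arcsin a-\arcsin b|$. By the triangle inequality through the origin, $\max_vT(u,v)=\pi/2+\arcsin|u|$. Travelling from $u$ to $\rho u$, then to $\rho v$ and then to $v$, gives
\[
T(u,v)\le2\arccos\rho+\frac{|u-v|}{\sqrt{1-\rho^2}}\qquad(0<\rho<1).
\]
So $T$ is uniformly continuous.

Finally, let $Y=\rho X$ with $X$ feasible. Let $y,y'$ be the values of $Y$ at two times that differ by $\eta$. As $|Y|^2$ is $2$-Lipschitz, the Cauchy--Schwarz inequality gives
\begin{equation}\label{chord}
\frac{|y-y'|^2}{\eta^2}\le\rho^2-\max(|y|,|y'|)^2+2\eta .
\end{equation}

\subsubsection{Lower bounds}
\begin{lemma}\label{lem:compact}
Let $\eps\to0$. For each $n$, let $y_0,\dots,y_m$ be a deterministic sequence all of whose blocks satisfy \eqref{energybound}. Suppose that $\limsup|y_0|\le1$ and $\eps m\to t_*<\infty$. Then, along a subsequence, the interpolated curves converge uniformly to a feasible curve of duration $t_*$.
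\end{lemma}
\begin{proof}
We have $R\to1$ and $\eps\kappa\to0$. The curves $X_n$ satisfy $\int|X_n'|^2\le\eps E(y_0,\dots,y_m)=O(1)$. They are therefore equicontinuous, and a subsequence converges uniformly to a curve $X$, with derivatives converging weakly in $L^2$. For $0<a<b<t_*$, apply \eqref{energybound} to the smallest block covering the time interval $[a,b]$ and multiply by $\eps$. This gives
\[
\int_a^b(|X_n'|^2+|X_n|^2)\le b-a+o(1).
\]
By lower semicontinuity, the same holds for $X$ without the error term. Lebesgue's differentiation theorem shows that $X$ is feasible.
\end{proof}

Fix $\eta>0$. Suppose that, for infinitely many $n$, there is an outcome on which the conclusion of Lemma \ref{lem:energy} holds and two core nodes satisfy $\eps\dist(i,j)\le T(x_i,x_j)-\eta$. Lemma \ref{lem:compact} and the continuity of $T$ then give a feasible curve whose duration is less than the travel time between its endpoints. This contradiction proves the lower bound in (b).

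In (a), the expected number of neighbours of node $1$ or $2$ at a latent distance greater than $2\eps$ from it is at most $Ce^Le^{-(4-o(1))L}\to0$. The graph on the nodes $3,\dots,n$ is unaffected by the conditioning. So the same argument applies to a shortest path with its endpoints removed.

Once the upper bounds are proved, it also follows from Lemma \ref{lem:compact} that every subsequential limit of shortest paths is optimal. This gives (c).

\subsubsection{Upper bound in (b)}
Here $\log\Lambda=o(L)$. So every fixed ball $B(0,\rho)$ with $\rho<1$ lies in the core, and the right-hand side of \eqref{enough} is $e^{o(L)}$ throughout the core. Fix $\rho\in(1/2,1)$ and work on the event of Lemma \ref{lem:neigh}. The constants below do not depend on $\rho$.

Take a core node at $x$ with $|x|>\rho$, and put $\zeta=\sqrt{1+\eps^2}-|x|\ge0$. By \eqref{K}, its expected degree $K$ satisfies $\log K\ge L\zeta/2$. Let $w=1$ and $\xi=-\frac12\sqrt{\log K}\,x/|x|$. The left-hand side of \eqref{enough} is at least $K^{3/4}$, which suffices because $K\ge\Lambda^3$. So the node has a neighbour within $C\eps$ of $x$, whose norm is at most
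\[
|x|-\frac{\eps^2}4-\sigma\left(\tfrac12\sqrt{\log K}-1\right)\le|x|-\frac{\eps^2}4-c\eps\sqrt\zeta .
\]
This step increases $\sqrt\zeta$ by at least $c\eps$. Hence any core node $i$ reaches a node $i'$ in $B(0,\rho)$ within $C\sqrt{1-\rho}/\eps$ steps, and $|x_i-x_{i'}|\le C\sqrt{1-\rho}$. Define $j'$ from $j$ in the same way.

Let $X$ be an optimal curve from $x_{i'}/\rho$ to $x_{j'}/\rho$, with duration $t_*$, and put $Y=\rho X$. Suppose that we have reached a node at $x$, within $\sigma$ of $Y((k-1)\eps)$, and let $y=Y(k\eps)$. By \eqref{chord}, and since $\sigma=o(\eps)$,
\[
1-|y|^2-\frac{|x-y|^2}{\eps^2}\ge1-\rho^2-o(1).
\]
By \eqref{square}, the corresponding $\xi$ has norm $O(\sqrt L)$ and satisfies \eqref{enough} with $w=1$. So the node has a neighbour within $\sigma$ of $y$. After $\lceil t_*/\eps\rceil$ steps we are within $\sigma$ of $x_{j'}$, and Lemma \ref{lem:neigh}(ii) leads to $j'$ in at most two more. Thus, uniformly over core nodes,
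\[
\eps\dist(i,j)\le T(x_{i'}/\rho,x_{j'}/\rho)+C\sqrt{1-\rho}+o(1).
\]
Letting $\rho\to1$ and using the uniform continuity of $T$ proves the upper bound.

\subsubsection{Upper bound in (a)}
When the degree grows slowly, a single chain of steps will meet gaps. We avoid them with the standard contour argument for oriented percolation \citep{durrett}.

\begin{lemma}\label{lem:segment}
Let $d\ge2$ and $\eps\to0$, and fix $\delta>0$. Let the points $y,y'$ and the integer $1\le m=O(1/\eps)$ depend on $n$, and put $A=1-\max(|y|,|y'|)^2$. Suppose that
\[
3h\le\frac{|y-y'|}{2m}\le\eps\sqrt{A-\delta}.
\]
Then whp the graph on the nodes $3,\dots,n$ contains a path with $2m$ steps from $B(y,h)$ to $B(y',h)$.
\end{lemma}

\begin{proof}
Whp these nodes contain a Poisson process of intensity $\nu/2$, and we use only that process. Let $\ee$ be orthogonal to $y'-y$. To each site $(a,b)\in\{0,\dots,m\}^2$ attach a \emph{cell}, namely the ball of radius $h$ centred at
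\[
y+\frac{a+b}{2m}(y'-y)+3h(a-b)\ee .
\]
The cells are disjoint, and lie within $(3m+1)h=o(1)$ of the segment from $y$ to $y'$. So each contains on average at least $e^{L(A-o(1))}$ nodes. Put $N=\lceil e^{L(A-\delta/2)}\rceil$, and select $2N$ nodes at random in each cell that has that many. Nodes in the cells of adjacent sites are at most $\eps\sqrt{A-\delta}+5h$ apart. They are therefore joined with probability at least $p=e^{-L(A-\delta+o(1))}$, and $Np\to\infty$.

Call a bond of the square \emph{good} if both its cells have $2N$ selected nodes, and any $N$ selected nodes of one cell have an edge to any $N$ selected nodes of the other. A bond is bad with probability at most $q=o(1)+16^Ne^{-pN^2}\to0$. Bonds with pairwise distinct endpoints are independent. Across a good bond, any $N$ selected nodes have at least $N$ selected neighbours. It therefore suffices to find a path of good bonds from $(0,0)$ to $(m,m)$ on which every step increases $a$ or $b$.

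If there is none, the set of sites that can be reached is separated from $(m,m)$ by a self-avoiding dual path. This runs from the left or top side of the square to the bottom or right side, with reached sites on its right. Its downward and rightward steps cross bad bonds. They make up at least half of its $\ell$ steps, because $a-b$ is negative at the start and positive at the end. The bonds of the square split into four matchings, so at least $\ell/8$ of these bad bonds are independent. A dual path of length $\ell$ has at most $2\ell$ possible starting points. The probability of failure is thus at most $\sum_{\ell\ge1}2\ell\,3^\ell q^{\ell/8}\to0$.
\end{proof}

We also need to link such paths. If $|y|$ is bounded away from $1$ inside the unit ball, the number of nodes in $B(y,h)$ diverges in probability. Any two of them are joined independently with probability at least $\tau e^{-4}$. So whp they are at mutual graph distance at most $2$. This remains true if one node is conditioned to lie at $y$.

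Fix $\rho<1$ with $|u|,|v|<\rho$. Let $X$ be an optimal curve from $u/\rho$ to $v/\rho$, with duration $t_*$, and put $Y=\rho X$. If $u=v$, the previous paragraph gives the result. Otherwise, divide $[0,t_*]$ into a fixed number of intervals of length $\eta<(1-\rho^2)/2$. An optimal curve is injective, so each piece of $Y$ has distinct endpoints. By \eqref{chord}, Lemma \ref{lem:segment} applies to these endpoints, with $\delta=1-\rho^2-2\eta$ and $m=\lceil\eta/(2\eps)\rceil$. Linking the resulting paths gives, whp,
\[
\dist(1,2)\le\frac{T(u/\rho,v/\rho)}\eps+O(1).
\]
Letting $\rho\to1$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:typical}}\label{app:typical}
Put $s=\eps^2L\to0$ and $Q=|x_1-x_2|/\eps=|z_1-z_2|/\sqrt{2\varphi L}$. The vector $\sqrt L(x_1-x_2)$ is standard normal. So $\sqrt s\,Q$ has the chi distribution, and $Q\to\infty$ in probability.

By Lemma \ref{lem:energy} and the Cauchy--Schwarz inequality, whp any $m$-step path from node $1$ to node $2$ satisfies $Q^2/m\le R^2(m+1)+\kappa$. Hence $m\ge Q/R-1-\kappa$. Since $2\log(1/\eps)=\log(1/s)+\log L$, we have $\kappa=o(s^{-1/2})$. This proves the lower bound.

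For the upper bound, condition on positions with $|x_1|,|x_2|\le C/\sqrt L$ and $|x_1-x_2|\ge1/(C\sqrt L)$. For large $C$, these have probability as close to one as we wish. Fix $\delta\in(0,1/2)$, and apply Lemma \ref{lem:segment} with $y=x_1$, $y'=x_2$ and $m=\lceil Q/(2\sqrt{1-2\delta})\rceil$. Its hypotheses hold because $A\to1$ and $|y-y'|/(2m)\sim\eps\sqrt{1-2\delta}$. Linking nodes $1$ and $2$ to the ends of the path gives $\dist(1,2)\le Q/\sqrt{1-2\delta}+6$ whp. Now let $\delta\to0$. \qed

\end{document}
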